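# A sharp threshold for context tree selection by the smallest maximizer criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many observations are needed to find the context tree of a variable length Markov chain among its champion trees? Galves, Galves, García, Garcia and Leonardi (2012) proved that their smallest maximizer criterion identifies a fixed finite tree, but that criterion is defined by a limit along an infinite sample. We give a version that is computed from a finite sample, with no constant to tune and no prior bound on the height of the tree. It is strongly consistent for every stationary ergodic process. Our main result concerns trees that grow with the sample size. Under regularity conditions we find an explicit critical sample size $n^*$. Above $(1+\varepsilon)n^*$ the criterion returns the true tree with probability tending to one. Below $(1-\varepsilon)n^*$ the true tree is, with probability tending to one, not a champion tree at all. No estimator improves on this threshold in the worst case, and no fixed BIC constant attains it for trees of all sizes.

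## 1. Introduction

We prove three results on the smallest maximizer criterion (SMC) of Galves et al. (2012). First, we turn the criterion into a strongly consistent estimator. Second, we determine to first order the sample size at which this estimator starts to succeed, and show that no rule choosing among the champion trees succeeds earlier. Third, we prove that the same threshold is optimal in the worst case among all estimators.

Context tree models go back to Rissanen (1983) and were studied as variable length Markov chains (VLMC) by Bühlmann and Wyner (1999). Csiszár and Talata (2006) proved that the BIC is strongly consistent among trees of height $o(\log n)$. Garivier (2006) and Talata and Duncan (2009) removed the restriction on the height, and Garivier and Leonardi (2011) gave nonasymptotic error bounds. For the order of a Markov chain, van Handel (2011) showed that penalties of order $\log\log n$ suffice under a logarithmic cutoff. Data-driven calibration aimed at prediction risk was studied by Bühlmann (2000) and by Garivier and Lerasle (2011).

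Galves et al. (2012) consider the *champion trees*, which are the trees selected by the BIC as its constant varies. Their Theorems 6 and 7 show that a fixed finite tree is eventually a champion, and that the gain in log-likelihood changes there from order $n$ to order at most $\log n$. The SMC takes the smallest champion beyond which the gain divided by $n$ tends to zero, and their Theorem 8 states that this is the true tree. Since the definition involves a limit, the theorem does not concern any finite sample. In their data analysis the limit is replaced by a bootstrap test, for which no consistency theorem is given.

When the tree is fixed, every BIC constant is consistent. To see the effect of the constant we therefore let the number $K$ of contexts grow with $n$. The largest spurious gain per added node is then asymptotic to $\log K$. This suggests stopping at the first champion whose gain per added node falls below roughly the logarithm of its own size. We show that this rule does as well as an oracle choosing the best BIC constant for the sample at hand, at the price of a factor $1+o(1)$ in the sample size.

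The closest earlier result for growing trees is Theorem 3 of Belloni and Oliveira (2017), which improves on Bühlmann and Wyner (1999). Their pruning estimator recovers the tree when a measure of the signal is of larger order than $\log n$. Our results locate the transition, which occurs at signals of order $\log K$, with its exact constant. The form of the threshold is familiar from Gaussian variable selection; see Genovese et al. (2012), Ji and Jin (2012) and Butucea et al. (2018). We know of no earlier sharp threshold for the recovery of a context tree.

Section 2 fixes the notation. Section 3 states the criterion and the main theorems, and Section 4 describes the computation. Section 5 compares the criterion with other estimators, and Section 6 discusses the scope of the results. The proofs are in Appendices A and B.

## 2. Context trees and champion trees

Let $A$ be an alphabet with $m\ge2$ symbols. Strings are written from the oldest symbol to the most recent one. We denote by $\ell(w)$ the length of $w$ and write $w\preceq v$ if $w$ is a suffix of $v$. Logarithms are natural, and $D$ is the Kullback–Leibler divergence.

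**Definition 1.** A *tree* is a finite set $\tau$ of strings containing exactly one suffix of each semi-infinite past. Its elements are its *leaves*, and their proper suffixes form the set $I(\tau)$ of *internal nodes*. We put $i(\tau)=|I(\tau)|$, so that $|\tau|=1+(m-1)i(\tau)$. The *height* $\ell(\tau)$ is the largest length of a leaf. We write $\tau\preceq\tau'$ if $I(\tau)\subset I(\tau')$.

Every finite set closed under taking suffixes is $I(\tau)$ for exactly one tree. The empty set gives the root tree.

Let $(X_t)$ be a stationary ergodic process on $A$ and let $p(w)$ be the probability of the string $w$. If $p(w)>0$, put $p_w(a)=p(wa)/p(w)$.

**Definition 2.** A string $w$ is *sufficient* if $p(uwa)p(w)=p(uw)p(wa)$ for all strings $u$ and symbols $a$. The strings that are not sufficient form a set $I^*$ closed under taking suffixes. If $I^*$ is finite, the process is a VLMC. The tree $\tau^*$ with $I(\tau^*)=I^*$ is then its *context tree*, and the leaves of $\tau^*$ are its *contexts*.

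We observe $X_1,\dots,X_n$ with $n\ge32$. Put $k=\lfloor\log_2n\rfloor$ and $d=\lfloor2^k/k\rfloor$, so that $d$ has order $n/\log n$. For $\ell(w)\le d$ let
$$N_n(w,a)=\sum_{t=d+1}^n\mathbf 1\{X_{t-\ell(w)}^{t-1}=w,\ X_t=a\},\qquad N_n(w)=\sum_aN_n(w,a),$$
and $\hat p_w(a)=N_n(w,a)/N_n(w)$. Let $\mathcal T_n$ be the set of trees of height at most $d$. For $\tau\in\mathcal T_n$ put
$$L_\tau=\prod_{w\in\tau}\prod_{a\in A}\hat p_w(a)^{N_n(w,a)}.$$
Terms with a zero count are always omitted.

**Definition 3.** For $c\ge0$, let $\hat\tau_{\rm BIC}(c)$ be the smallest maximizer over $\mathcal T_n$ of
$$\log L_\tau-c\,(m-1)|\tau|\log n.$$
The set of *champion trees* is $\mathcal C_n=\{\hat\tau_{\rm BIC}(c):c\ge0\}$.

The smallest maximizer exists and $\mathcal C_n$ is totally ordered (Lemma 12). Our trees are complete. Galves et al. (2012) discard unobserved leaves, which changes the degrees of freedom of some trees but not their likelihood.

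For $\tau\prec\tau'$ in $\mathcal T_n$ define
$$s_n(\tau,\tau')=\frac{\log L_{\tau'}-\log L_\tau}{i(\tau')-i(\tau)},\qquad U_n(\tau)=\max_{\tau'\succ\tau}s_n(\tau,\tau'),\qquad S_n(\tau')=\min_{\tau\prec\tau'}s_n(\tau,\tau'),$$
with $\max\varnothing=0$ and $\min\varnothing=\infty$. The change of regime at $\tau^*$ is the gap between $S_n(\tau^*)$ and $U_n(\tau^*)$.

## 3. VLMC selection from a finite sample

Put
$$b_n(\tau)=\log|\tau|+(m^2+2)\log\log n.$$

*Finite sample smallest maximizer criterion.* Let $\hat\tau_n$ be the smallest tree $\tau\in\mathcal C_n$ such that
$$\log L_{\tau'}-\log L_\tau\le\big(i(\tau')-i(\tau)\big)\,b_n(\tau)\qquad\text{for all }\tau'\succeq\tau\text{ in }\mathcal T_n.\tag{1}$$

Condition (1) says that $U_n(\tau)\le b_n(\tau)$. The largest champion maximizes the likelihood and so satisfies it. We first consider a fixed process.

**Theorem 4.** *Let $(X_t)$ be stationary and ergodic. For each string $w$, eventually almost surely, $w\in I(\hat\tau_n)$ if and only if $w\in I^*$. If $I^*$ is finite, then $\hat\tau_n=\tau^*$ eventually almost surely.*

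In the finite case the proof shows that eventually $\tau^*$ satisfies (1) and no smaller tree does. The rule is therefore consistent on any totally ordered family that eventually contains $\tau^*$. This includes the champion trees of Galves et al. (2012), once completed, with their degrees of freedom.

From now on the process may depend on $n$, while the alphabet stays fixed. For each $n$ it is a stationary ergodic VLMC with context tree $\tau^*$ and $K=|\tau^*|$ contexts. We omit $n$ from the notation. Let $\pi$ and $\alpha$ be the smallest positive values of $p(bw)$ and of $p_w(a)$, respectively, over $w\in\tau^*$ and $a,b\in A$.

**Definition 5.** The sequence of processes is *regular* if the following hold.

- **(R1)** $\log K/\log\log n\to\infty$ and $K=o(n/\log n)$.
- **(R2)** $n\pi\alpha/\log K\to\infty$.
- **(R3)** $\max|N_n(bw)/(np(bw))-1|\to0$ in probability, the maximum being over $w\in\tau^*$ and $b\in A$ with $p(bw)>0$.
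- **(R4)** At least $K^{1-o(1)}$ contexts $w$ have $p(bw)>0$ for two or more symbols $b$, and $p_w(a)>0$ for two or more symbols $a$.

Forbidden transitions are allowed, and no separation between transition probabilities is assumed. By (R1), $\ell(\tau^*)<K\le d$ for large $n$.

Condition (R3) follows from mixing. Suppose that the Markov chain of blocks of length $\ell(\tau^*)+1$ is within $1/8$ of equilibrium in total variation after $T$ steps, from every state. Theorem 3.1 of Chung et al. (2012) gives, for $0\le\eta\le1$, $\ell(u)\le\ell(\tau^*)+1$ and an absolute constant $C$,
$$\mathbb P\big(|N_n(u)-(n-d)p(u)|\ge\eta(n-d)p(u)\big)\le Ce^{-\eta^2(n-d)p(u)/(72T)}.\tag{2}$$
Hence (R3) holds if $n\pi/(T\log K)\to\infty$. For example, (R2)–(R4) hold if the transition probabilities are bounded away from zero, $T=O(\log n)$ and $\pi\ge(\log n)^3/n$.

For $w\in I^*$, let $i_w$ be the number of $v\in I^*$ with $v\succeq w$, and put
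$$\Delta_w=\sum_{u\in\tau^*,\,u\succ w}p(u)D(p_u\|p_w),\qquad\Delta=\min_{w\in I^*}\frac{\Delta_w}{i_w}.$$
Thus $\Delta_w$ is the information lost per symbol when $\tau^*$ is cut at $w$. It is positive because $w$ is not sufficient.

**Definition 6.** For $\nu,\sigma>0$ let
$$\Psi(\nu,\sigma)=\sum_{w\in I^*}\exp\Big\{-\big(\sqrt{\nu\Delta_w}-\sigma\sqrt{i_w\log K}\big)_+^2\Big\}.$$
The *critical sample size* is $n^*=\inf\{\nu:\Psi(\nu,1)<1\}$.

One term of $\Psi(\nu,1)$ equals $1$ when $\nu\Delta\le\log K$. All terms are at most $1/K$ when $\nu\Delta\ge4\log K$. Since $|I^*|<K$,
$$\frac{\log K}{\Delta}\le n^*\le\frac{4\log K}{\Delta}.\tag{3}$$

The next theorem locates both sides of the change of regime.

**Theorem 7.** *Consider a regular sequence and fix $\sigma>0$.*

1. *$\mathbb P(U_n(\tau^*)\le b_n(\tau^*))\to1$, and $U_n(\tau^*)/\log K\to1$ in probability.*
2. *If $\Psi(n,\sigma)<1$ for all large $n$, then $\mathbb P(S_n(\tau^*)>\sigma_0^2\log K)\to1$ for every $\sigma_0\in(0,\sigma)$.*
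3. *If $\Psi(n,\sigma)\ge1/2$ for all large $n$, then $\mathbb P(S_n(\tau^*)<\sigma_2^2\log K)\to1$ for every $\sigma_2>\sigma$.*

Our main result follows from it.

**Theorem 8.** *Consider a regular sequence.*

1. *If $\liminf n/n^*>1$, then $\mathbb P(\hat\tau_n=\tau^*)\to1$.*
2. *If $\limsup n/n^*<1$, then $\mathbb P(\tau^*\in\mathcal C_n)\to0$.*

Part 2 holds for each regular sequence. It excludes every way of choosing the BIC constant, even one that uses both the sample and the true law.

The second term of $b_n$ needs no tuning. The proofs allow it to be replaced by any larger sequence that is $o(n)$ in Theorem 4 and $o(\log K)$ in Theorem 8.

## 4. Implementing the criterion

Let $\tau_0\prec\tau_1\prec\cdots\prec\tau_J$ be the champion trees, where $\tau_0$ is the root tree. They can be computed by running the recursion of Csiszár and Talata (2006) for varying constants, as in Galves et al. (2012). Lemma 12 shows that $U_n(\tau_j)=s_n(\tau_j,\tau_{j+1})$, so only consecutive champions need to be compared.

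*Selection procedure.*

1. Set $j=0$.
2. While $j<J$ and $s_n(\tau_j,\tau_{j+1})>b_n(\tau_j)$, increase $j$ by one.
3. Return $\hat\tau_n=\tau_j$.

## 5. Comparison with other estimators

We begin with the BIC.

**Corollary 9.** *Consider a regular sequence and deterministic constants $c_n\ge0$. Put $\lambda_n=c_n(m-1)^2\log n$. Then $\mathbb P(\hat\tau_{\rm BIC}(c_n)=\tau^*)\to0$ in each of the following cases.*

1. *$\limsup\lambda_n/\log K<1$.*
2. *For some $\sigma>1$, $\liminf\lambda_n/\log K\ge\sigma^2$ and $\limsup n/n^*<(1+\sigma)^2/4$.*

Suppose that $K=n^{\gamma+o(1)}$. A constant below $\gamma/(m-1)^2$ then fails however strong the signal is. A constant above this value needs more data than $\hat\tau_n$, by a factor bounded away from one. On a binary alphabet, the usual choice $c=1/2$ fails whenever $\gamma>1/2$.

The next result applies to every estimator, whether or not it returns a champion tree.

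**Theorem 10.** *Let $0<\gamma<1$, $0<\beta\le1$ and $1\le x<1+\sqrt\beta$. For any estimators $\tilde\tau_n=\tilde\tau_n(X_1^n)$ there is a regular sequence with*
$$K=n^{\gamma+o(1)},\qquad\frac{n\Delta}{\log K}\to x^2,\qquad\frac n{n^*}\to\frac{x^2}{(1+\sqrt\beta)^2},$$
*along which $\mathbb P(\tilde\tau_n=\tau^*)\to0$.*

Hence no estimator satisfies part 1 of Theorem 8 with a constant smaller than $1$. By (3), $\hat\tau_n$ succeeds on every regular sequence with $n\Delta\ge(4+\varepsilon)\log K$. The case $\beta=1$ shows that no estimator can lower the constant $4$.

Finally, Belloni and Oliveira (2017) assume $n\pi_0\delta^2/\log n\to\infty$, where $\pi_0$ is the smallest probability of a context and $\delta$ measures the separation between neighbouring contexts. By Pinsker's inequality this implies $n\min_w\Delta_w/\log n\to\infty$. On a tree with long thin branches, $\min_w\Delta_w$ can be much larger than $\Delta$, so their condition may hold although $\tau^*$ is not a champion.

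A preliminary run of Rissanen's algorithm covers this case too. Let $\tau_n^\circ$ be the smallest tree whose internal nodes include every $v$ with $\ell(v)<d$ and
$$g_n(v):=\sum_{b\in A}N_n(bv)D(\hat p_{bv}\|\hat p_v)>m(m+4)\log n.$$
Define $\hat\tau_n^\circ$ in the same way as $\hat\tau_n$, with $\mathcal T_n$ replaced by $\{\tau\in\mathcal T_n:\tau\succeq\tau_n^\circ\}$.

**Proposition 11.** *Along a regular sequence, $\mathbb P(\hat\tau_n^\circ=\tau^*)\to1$ if either $\liminf n/n^*>1$ or $n\min_{w\in I^*}\Delta_w/\log n\to\infty$.*

## 6. Final discussion

Galves et al. (2012) proposed the SMC as a way to choose the BIC constant. Theorem 8 and Corollary 9 give a precise sense in which a finite sample version makes the best choice. To first order, the appropriate constant is $\log K/((m-1)^2\log n)$. It depends on the unknown tree, and the criterion adapts to it with no first order loss.

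The sharp results require regularity. They do not cover contexts seen only $O(\log K)$ times, or growing trees of size at most a power of $\log n$. Optimality holds sequence by sequence among rules that select a champion, and in the worst case among all estimators. The results are asymptotic, and the second term of $b_n$ has not been optimized for moderate samples.

## Appendix A: Mathematical proofs

The letter $C$ denotes constants depending only on $m$. We often use the standard inequality
$$\sum_a\big(\sqrt{r(a)}-\sqrt{q(a)}\big)^2\le D(r\|q).\tag{4}$$

A *graft at $w$* is a nonempty set $B$ of strings of length less than $d$, all with suffix $w$, such that $w\preceq v'\preceq v\in B$ implies $v'\in B$. Its set of leaves $\partial B=\{bv:v\in B,\ b\in A\}\setminus B$ has at most $m|B|$ elements.

Splitting a leaf $v$ increases the log-likelihood by $g_n(v)$. Hence $\log L_\tau=\log L_{\rm root}+\sum_{v\in I(\tau)}g_n(v)$, and
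$$g_n(B):=\sum_{v\in B}g_n(v)=\sum_{u\in\partial B}N_n(u)D(\hat p_u\|\hat p_w)=\min_q\sum_{u\in\partial B}N_n(u)D(\hat p_u\|q).\tag{5}$$
If $\tau\prec\tau'$, then $I(\tau')\setminus I(\tau)$ is a disjoint union of grafts at leaves of $\tau$. With $B_w(\tau)=\{v\in I(\tau):v\succeq w\}$, it follows that
$$U_n(\tau)=\max_{w\in\tau}\ \max_{B\text{ graft at }w}\frac{g_n(B)}{|B|},\qquad S_n(\tau)=\min_{w\in I(\tau)}\frac{g_n(B_w(\tau))}{|B_w(\tau)|}.\tag{6}$$

The first lemma is the usual description of a pruning path; compare Breiman et al. (1984) and Theorem 6 of Galves et al. (2012). The BIC constant $c$ corresponds to $\lambda=c(m-1)^2\log n$.

**Lemma 12.** *For $\lambda\ge0$, the function $\log L_\tau-\lambda i(\tau)$ has a smallest maximizer $\tau_n(\lambda)$, which is nonincreasing in $\lambda$. Moreover:*

1. *$\tau_n(\lambda)=\tau$ if and only if $U_n(\tau)\le\lambda<S_n(\tau)$.*
2. *Consecutive champions $\tau\prec\tau'$ satisfy $U_n(\tau)=s_n(\tau,\tau')=S_n(\tau')$.*
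3. *If $U_n(\tau)\le b_n(\tau)<S_n(\tau)$, then $\hat\tau_n=\tau$.*

*Proof.* Call the function $f$, and let $\vee$ and $\wedge$ denote union and intersection of the sets of internal nodes. Then
$$f(\tau\vee\tau')+f(\tau\wedge\tau')=f(\tau)+f(\tau').$$
So the maximizers are closed under $\wedge$, and there is a smallest one.

The condition in part 1 is clearly necessary. If it holds, then $f(\tau\vee\tau')\le f(\tau)$ for every $\tau'$. Therefore $f(\tau')\le f(\tau\wedge\tau')\le f(\tau)$, and the last inequality is strict unless $\tau'\succeq\tau$. This proves part 1.

Let $\lambda<\lambda'$ and suppose that $B=I(\tau_n(\lambda'))\setminus I(\tau_n(\lambda))$ is not empty. Removing $B$ from $\tau_n(\lambda')$ gives $\sum_{v\in B}g_n(v)>\lambda'|B|$. Adding it to $\tau_n(\lambda)$ gives $\sum_{v\in B}g_n(v)\le\lambda|B|$. This contradiction proves monotonicity.

The intervals in part 1 are thus adjacent for consecutive champions, so $U_n(\tau)=S_n(\tau')$. Since $S_n(\tau')\le s_n(\tau,\tau')\le U_n(\tau)$, part 2 follows.

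In part 3, $\tau$ is a champion and satisfies (1). No $\tau'\prec\tau$ satisfies (1), because $s_n(\tau',\tau)\ge S_n(\tau)>b_n(\tau)\ge b_n(\tau')$. ∎

The next lemma uses the method of mixtures (Robbins, 1970). Let $W$ be a set of sufficient strings of positive probability and length at most $d$, none of which is a suffix of another. Put
$$R_n(W)=\sum_{u\in W}N_n(u)D(\hat p_u\|p_u).$$

**Lemma 13.** *Fix $k\ge5$ and any value of $d$. There is a nonnegative supermartingale $(M_n^W)_{n\ge d}$ with $M_d^W=1$ such that, almost surely, for $d\le n<2^{k+1}$,*
$$(1-4/k)R_n(W)\le\log M_n^W+|W|\{(1+m/2)\log k+C\}.$$

*Proof.* For each $u\in W$, independently, draw $(s,y)\in\{0,\dots,k+1\}\times\mathbb Z^A$ with probability
$$(k+2)^{-1}Z^{-m}e^{-|y|^2/k},\qquad Z=\sum_{j\in\mathbb Z}e^{-j^2/k}\le3\sqrt k.$$
Put $z_a=y_a+\lceil(2^sp_u(a))^{1/2}\rceil$. Let $q_u$ be the probability vector proportional to $(z_a^2)$, with $q_u=p_u$ if $z=0$. Define $M_n^W$ as the average over these draws of
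$$\prod_{u\in W}\ \prod_{a:\,p_u(a)>0}\Big(\frac{q_u(a)}{p_u(a)}\Big)^{N_n(u,a)}.$$
At each time at most one $u\in W$ is a suffix of the past, and the next symbol then has conditional law $p_u$. Each product is thus a supermartingale, and so is the average.

We bound the average from below by one of its terms. If $N_n(u)=0$, take $(s,y)=(0,0)$. Otherwise write $N=N_n(u)$ and choose $s$ with $N\le2^s<2N$. Choose $y$ so that $z_a=\lceil(2^s\hat p_u(a))^{1/2}\rceil$. Then $|y_a|\le2^{s/2}|\sqrt{\hat p_u(a)}-\sqrt{p_u(a)}|+1$, and (4) gives
$$|y|^2\le4ND(\hat p_u\|p_u)+2m.$$

The vector $\tilde q(a)=2^{-s}z_a^2$ has the same support as $\hat p_u$, and $0\le\sqrt{\tilde q(a)}-\sqrt{\hat p_u(a)}\le2^{-s/2}$. Using $\log t\le t-1$ twice,
$$D(\hat p_u\|q_u)=\sum_a\hat p_u(a)\log\frac{\hat p_u(a)}{\tilde q(a)}+\log\sum_a\tilde q(a)\le\sum_a\frac{(\tilde q(a)-\hat p_u(a))^2}{\tilde q(a)}\le\frac{4m}{2^s}.$$
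The factor indexed by $u$ therefore has logarithm at least $ND(\hat p_u\|p_u)-4m$. The probability of the chosen $(s,y)$ has logarithm at least $-(4/k)ND(\hat p_u\|p_u)-(1+m/2)\log k-C$. Summing over $u$ finishes the proof. ∎

**Lemma 14.** *Let $w$ be sufficient, $k\ge5$ and $0\le\xi\le k$. With probability at least $1-Ce^{-\xi}k^{-2}$,*
$$g_n(B)\le|B|\{\xi+(m^2+2)\log\log n\}$$
*for all $2^k\le n<2^{k+1}$ and all grafts $B$ at $w$.*

*Proof.* The value of $d$ is constant on this range of $n$. Strings of probability zero almost surely never occur. We may therefore assume $p(w)>0$ and discard such strings from $\partial B$. Taking $q=p_w$ in (5) gives $g_n(B)\le R_n(\partial B)$.

A graft is determined by listing, in breadth first order, which children of each of its nodes belong to it. So at most $2^{mj}$ grafts at $w$ have $j$ elements, and
$$\bar M_n=\sum_B2^{-(m+1)|B|}M_n^{\partial B}$$
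is a nonnegative supermartingale with initial value at most $1$.

Let $b=\xi+(m^2+2)\log(k\log2)$, so that $b\le Ck$. If the asserted inequality fails for some $n$ and some $B$ with $|B|=j$, then Lemma 13 gives
$$\log\bar M_n\ge j\{(1-4/k)b-(m+m^2/2)\log k-C\}\ge j(\xi+2\log k-C'),$$
where $C'$ depends only on $m$. Here we used $m^2\ge m+m^2/2$. If $\xi+2\log k<C'$, the lemma is trivial. Otherwise it follows from the maximal inequality for nonnegative supermartingales. ∎

### Proof of Theorem 4

Since $d=o(n)$, the ergodic theorem gives $N_n(w,a)/n\to p(wa)$ almost surely for all $w$ and $a$.

Suppose first that $I^*$ is finite. Apply Lemma 14 with $\xi=\log|\tau^*|$ to each context, and use the Borel–Cantelli lemma in $k$. Eventually $U_n(\tau^*)\le b_n(\tau^*)$. By (5) and (6), $S_n(\tau^*)/n\to\Delta>0$, unless $\tau^*$ is the root tree, in which case $S_n(\tau^*)=\infty$. Part 3 of Lemma 12 gives $\hat\tau_n=\tau^*$ eventually.

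Now let $I^*$ be arbitrary and take $w\in I^*$. Each suffix $v$ of $w$ has an extension $uv$ with $p(uv)>0$ and $p_{uv}\ne p_v$. So there is a fixed graft $B$ at $v$ for which $g_n(B)/n$ has a positive limit. If $w\notin I(\hat\tau_n)$, one of these finitely many suffixes is a leaf of $\hat\tau_n$. For large $n$, $U_n(\hat\tau_n)$ is then at least a fixed positive multiple of $n$.

On the other hand, every internal node of a champion occurs in the sample, because $S_n>0$ for a champion. Hence $i(\hat\tau_n)\le n^2$ and $b_n(\hat\tau_n)=O(\log n)$. By (1), $w\in I(\hat\tau_n)$ eventually.

Finally, let $w$ be sufficient and suppose that $w\in I(\hat\tau_n)$. The champion $\tau$ preceding $\hat\tau_n$ violates (1), so
$$S_n(\hat\tau_n)=U_n(\tau)>(m^2+2)\log\log n.$$
By (6), the graft $B_w(\hat\tau_n)$ violates the inequality of Lemma 14 with $\xi=0$. Almost surely this happens for only finitely many $n$. ∎

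### Preliminaries on regular sequences

Write $\Lambda=\log K$ and $\mu_u=np(u)$, and discard strings of probability zero. For families $r=(r_u)_{u\in W}$ and $q=(q_u)_{u\in W}$ of probability vectors, define
$$D_W(r\|q)=\sum_{u\in W}\mu_uD(r_u\|q_u),\qquad H_W(r,q)^2=2\sum_{u\in W}\mu_u\sum_a\big(\sqrt{r_u(a)}-\sqrt{q_u(a)}\big)^2.$$
Let $F_W(r)$ be the minimum of $D_W(r\|q)$ over constant families $q$. It is attained at the $\mu$-weighted mean of the $r_u$.

We write $r\approx r'$ if $r_u$ and $r'_u$ have the same support and $r_u(a)/r'_u(a)\to1$ on it, uniformly in $u$ and $a$. The symbol $\sim$ means equality up to a factor $1+o(1)$.

**Lemma 15.** *If $r\approx r'$, then, uniformly in $W$ and $q$,*
$$D_W(r\|r')\sim H_W(r,r')^2\sim\frac12\sum_{u,a}\mu_u\frac{(r_u(a)-r'_u(a))^2}{r'_u(a)},\tag{7}$$
$$\sqrt{D_W(r\|q)}\le(1+o(1))\Big(\sqrt{D_W(r'\|q)}+H_W(r,r')\Big),\tag{8}$$
$$\sqrt{F_W(r)}\le(1+o(1))\Big(\sqrt{F_W(r')}+H_W(r,r')\Big).\tag{9}$$

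*Proof.* Let $\varphi(x,y)=x\log(x/y)-x+y$, so that $D(r_u\|q_u)=\sum_a\varphi(r_u(a),q_u(a))$. As $x/y\to1$,
$$\varphi(x,y)\sim2(\sqrt x-\sqrt y)^2\sim\frac{(x-y)^2}{2y}.$$
This gives (7).

Fix $\varepsilon>0$. We claim that if $|\log(x/x')|$ is small enough, then for every $y\ge0$,
$$\sqrt{\varphi(x,y)}\le(1+\varepsilon)\Big(\sqrt{\varphi(x',y)}+\sqrt2\,\big|\sqrt x-\sqrt{x'}\big|\Big).$$
For $y=0$ both sides are infinite. For $y>0$, choose $\delta>0$ such that $\varphi(x,y)$ and $2(\sqrt x-\sqrt y)^2$ differ by a factor at most $1+\varepsilon$ whenever $|\log(x/y)|\le2\delta$.

If $|\log(x'/y)|\le\delta$, the claim follows from the triangle inequality for $|\sqrt x-\sqrt y|$. Otherwise we use that $\varphi$ is homogeneous and that $t\mapsto\log\varphi(e^t,1)$ has a bounded derivative on $|t|\ge\delta/2$. This gives $\varphi(x,y)\le(1+\varepsilon)\varphi(x',y)$ when $|\log(x/x')|$ is small, and the claim is proved.

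Minkowski's inequality now yields (8). Minimizing over constant $q$ yields (9). ∎

By (R1), $\log k=o(\Lambda)$. Lemma 13 and Markov's inequality therefore give, uniformly in $W$ and $z$,
$$\mathbb P(R_n(W)\ge z)\le\exp\{-(1-4/k)z+|W|\,o(\Lambda)\}.\tag{10}$$

Let $\tau^+=\{bw:w\in\tau^*,\ b\in A\}$. Let $\Omega_n$ be the event that
$$|N_n(u)/\mu_u-1|\le\eta_n\quad\text{and}\quad N_n(u)D(\hat p_u\|p_u)\le2\Lambda\qquad\text{for all }u\in\tau^*\cup\tau^+.$$
By (R3), (10) and a union bound, $\mathbb P(\Omega_n)\to1$ for some sequence $\eta_n\to0$. On $\Omega_n$, inequality (4) and (R2) give, whenever $p_u(a)>0$,
$$\Big(\sqrt{\hat p_u(a)/p_u(a)}-1\Big)^2\le\frac{2\Lambda}{(1-\eta_n)n\pi\alpha}\to0.$$
Together with (5) and (7), this shows that on $\Omega_n$
$$\hat p\approx p,\qquad g_n(B)\sim F_{\partial B}(\hat p),\qquad R_n(W)\sim H_W(\hat p,p)^2,\tag{11}$$
uniformly over $\partial B$ and $W$ contained in $\tau^*\cup\tau^+$.

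All our negative results rest on the following lemma. It says that a prescribed deviation occurs somewhere in the tree if there are enough places for it.

**Lemma 16.** *Let $\tau^*\preceq\tau\preceq\tau^+$, and let $W_1,W_2,\dots$ be disjoint subsets of $\tau$ of uniformly bounded size. Let $r$ be a deterministic family on their union, and put $E_j=D_{W_j}(r\|p)$. Suppose that $\max_jE_j=O(\Lambda)$ and that $\sum_je^{-E_j}\ge K^\delta$ for a fixed $\delta>0$. Then, with probability tending to one,*
$$H_{W_j}(\hat p,r)^2\le8m|W_j|\sqrt\Lambda\qquad\text{for some }j.$$

*Proof.* We use the classical construction of a Markov chain from independent arrays; see Billingsley (1961). Attach to each $u\in\tau$ an i.i.d. sequence $Y^u$ with law $p_u$, and draw $X_1^d$ from the stationary law, all independently. At each time $t>d$, find the suffix $u\in\tau$ of the past, and let $X_t$ be the first unused entry of $Y^u$. The leaves of $\tau$ are sufficient, so this produces the correct law. If $f_{u,N}$ is the empirical law of the first $N$ entries of $Y^u$, then $\hat p_u=f_{u,N_n(u)}$.

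Let $G_j$ be the event that $H_{\{u\}}(f_{u,N},r_u)^2\le8m\sqrt\Lambda$ for all $u\in W_j$ and all $N$ with $|N/\mu_u-1|\le\eta_n$. These events are independent. On $\Omega_n\cap G_j$ the conclusion of the lemma holds.

The event $G_j$ depends only on the first $n_u=\lfloor(1+\eta_n)\mu_u\rfloor$ entries of $Y^u$, for $u\in W_j$. Let $Q$ be the law under which these entries are independent with laws $r_u$. By Kolmogorov's maximal inequality, if $r_u(a)>0$,
$$Q\Big(\max_{N\le n_u}N|f_{u,N}(a)-r_u(a)|>\Lambda^{1/4}\sqrt{\mu_ur_u(a)}\Big)\le\frac2{\sqrt\Lambda}.$$
Outside these events, for $\mu_u/2\le N\le n_u$,
$$H_{\{u\}}(f_{u,N},r_u)^2\le2\mu_u\sum_{a:\,r_u(a)>0}\frac{(f_{u,N}(a)-r_u(a))^2}{r_u(a)}\le8m\sqrt\Lambda.$$
Hence $Q(G_j)\to1$ uniformly in $j$.

The divergence of $Q$ from the true law of these entries is at most $(1+\eta_n)E_j$. The data processing inequality gives
$$Q(G_j)\log\frac1{\mathbb P(G_j)}\le(1+\eta_n)E_j+\log2.$$
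Thus $\mathbb P(G_j)\ge e^{-E_j-o(\Lambda)}$ uniformly in $j$. By independence, the probability that no $G_j$ occurs is at most $\exp(-K^{\delta-o(1)})$. ∎

### Proof of Theorem 7

*Part 1.* Lemma 14 with $\xi=\Lambda\le k$ and a union bound over the $K$ contexts give
$$\mathbb P\big(U_n(\tau^*)>b_n(\tau^*)\big)\le Ck^{-2}.$$
By (R1), $b_n(\tau^*)\sim\Lambda$. It remains to prove the lower bound.

Fix $\sigma\in(0,1)$. For each context $w$ as in (R4), let $W=\{bw:b\in A\}$. Choose $b_1\ne b_2$ and $a_1\ne a_2$ with $p(b_iw)>0$ and $p_w(a_j)>0$. Define $\zeta>0$ by
$$\frac{\zeta^2}2\sum_{i,j=1}^2\frac1{\mu_{b_iw}\,p_w(a_j)}=\sigma^2\Lambda.$$
Put $r_{b_iw}(a_j)=p_w(a_j)+(-1)^{i+j}\zeta/\mu_{b_iw}$, and let the other entries of $r$ equal those of $p$. The relative changes are at most $(2\Lambda/(n\pi\alpha))^{1/2}$. So for large $n$ the $r_u$ are probability vectors, and $r\approx p$.

The weighted mean of $r$ over $W$ is $p_w$. By (7),
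$$F_W(r)=D_W(r\|p)\sim\sigma^2\Lambda.$$
There are $K^{1-o(1)}$ such sets $W$, and they are disjoint subsets of $\tau^+$. Since $\sigma<1$, Lemma 16 applies. With probability tending to one, $H_W(\hat p,r)^2=o(\Lambda)$ for one of them. For the corresponding context, (9) and (11) give
$$U_n(\tau^*)\ge g_n(w)\ge(\sigma^2-o(1))\Lambda.$$
As $\sigma<1$ is arbitrary, part 1 follows.

For the remaining parts, given $w\in I^*$, write
$$B_w=B_w(\tau^*),\qquad W_w=\partial B_w\subset\tau^*,\qquad x_w=\Big(\frac{n\Delta_w}{i_w\Lambda}\Big)^{1/2}.$$
Then $|B_w|=i_w$, $|W_w|\le mi_w$ and $F_{W_w}(p)=n\Delta_w$. For $\kappa>0$,
$$\Psi(n/\kappa^2,\sigma)=\sum_{w\in I^*}K^{-i_w(x_w/\kappa-\sigma)_+^2}.\tag{12}$$
By (9) and (11), on $\Omega_n$ and uniformly in $w$,
$$\sqrt{n\Delta_w}\le(1+o(1))\Big(\sqrt{g_n(B_w)}+\sqrt{R_n(W_w)}\Big),\tag{13}$$
$$\sqrt{g_n(B_w)}\le(1+o(1))\Big(\sqrt{n\Delta_w}+\sqrt{R_n(W_w)}\Big).\tag{14}$$

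*Part 2.* The hypothesis forces $x_w>\sigma$ for all $w$. Fix $\sigma_1\in(\sigma_0,\sigma)$. Suppose that $\Omega_n$ holds and $g_n(B_w)\le\sigma_0^2i_w\Lambda$. Since $R_n(W_w)\le2mi_w\Lambda$ on $\Omega_n$, (13) gives for large $n$
$$x_w\le\sigma_1+\Big(\frac{R_n(W_w)}{i_w\Lambda}\Big)^{1/2}\le\sigma_1+\sqrt{2m}.$$
So this can happen only at nodes with bounded $x_w$, and it requires $R_n(W_w)\ge i_w(x_w-\sigma_1)^2\Lambda$. By (10), its probability is at most
$$K^{-i_w\{(x_w-\sigma_1)^2-o(1)\}}\le K^{-i_w(x_w-\sigma)^2}K^{-(\sigma-\sigma_1)^2/2}.$$
The sum over $w$ is at most $\Psi(n,\sigma)K^{-(\sigma-\sigma_1)^2/2}$, which tends to zero. Formula (6) completes the argument.

*Part 3.* Fix $\sigma_1\in(\sigma,\sigma_2)$. By passing to subsequences we may treat two cases separately.

Suppose first that $x_w\le\sigma_1$ for some $w$. By (10), $R_n(W_w)/(i_w\Lambda)\to0$ in probability. The conclusion then follows from (14) and (6).

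Suppose next that $x_w>\sigma_1$ for all $w$. The nodes with $i_w(x_w-\sigma)^2>2$ contribute at most $1/K$ to $\Psi(n,\sigma)$. The other nodes contribute at least $1/4$, and they satisfy
$$i_w\le j_0:=2/(\sigma_1-\sigma)^2,\qquad x_w\le\sigma+\sqrt2.$$
Among them there is therefore a set $V$ of nodes with a common value $i_w=j\le j_0$ such that
$$\sum_{w\in V}K^{-j(x_w-\sigma)^2}\ge\frac1{4j_0}.\tag{15}$$
Since $w\prec w'$ implies $i_w>i_{w'}$, the sets $W_w$, $w\in V$, are disjoint.

For $w\in V$ we have $n\Delta_w=O(\Lambda)$. By (4) and (R2), $|\sqrt{p_u(a)}-\sqrt{p_w(a)}|=o(\sqrt\alpha)$ uniformly in $u\in W_w$ and $a\in A$. If $p_w(a)>0$, then $p_u(a)\ge\alpha$ for some $u\in W_w$, and so $p_w(a)\ge(1-o(1))\alpha$. If $p_w(a)=0$, all these $p_u(a)$ vanish. It follows that $p_u\approx p_w$ uniformly over $u\in W_w$ and $w\in V$.

Put $r_u=p_w+(\sigma_1/x_w)(p_u-p_w)$ for $u\in W_w$. Then $r\approx p$, the weighted mean of $r$ over $W_w$ is $p_w$, and (7) gives
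$$F_{W_w}(r)\sim\sigma_1^2j\Lambda,\qquad E_w:=D_{W_w}(r\|p)\sim(x_w-\sigma_1)^2j\Lambda.$$
Because $(x_w-\sigma)^2\ge(x_w-\sigma_1)^2+(\sigma_1-\sigma)^2$, inequality (15) yields
$$\sum_{w\in V}e^{-E_w}\ge K^{(\sigma_1-\sigma)^2-o(1)}.$$
By Lemma 16, with probability tending to one, $H_{W_w}(\hat p,r)^2=o(\Lambda)$ for some $w\in V$. For this node, (9) and (11) give $g_n(B_w)\le(\sigma_1^2+o(1))j\Lambda$. Formula (6) completes the proof. ∎

### Proof of Theorem 8

For part 1, choose $\kappa>1$ with $n/\kappa^2>n^*$ for large $n$. By (12),
$$\Psi(n,\kappa)\le\Psi(n/\kappa^2,1)<1.$$
Since $b_n(\tau^*)\sim\Lambda$, parts 1 and 2 of Theorem 7 give $U_n(\tau^*)\le b_n(\tau^*)<S_n(\tau^*)$ with probability tending to one. On this event $\hat\tau_n=\tau^*$, by part 3 of Lemma 12.

For part 2, choose $\kappa<1$ with $n/\kappa^2<n^*$ for large $n$. Now (12) gives
$$\Psi(n,\kappa)\ge\Psi(n/\kappa^2,1)\ge1.$$
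Take $\sigma_2\in(\kappa,1)$. Parts 1 and 3 of Theorem 7 give $S_n(\tau^*)<\sigma_2^2\Lambda<U_n(\tau^*)$ with probability tending to one. On this event $\tau^*\notin\mathcal C_n$, by part 1 of Lemma 12. ∎

### Proof of Corollary 9

The BIC returns $\tau^*$ exactly when $U_n(\tau^*)\le\lambda_n<S_n(\tau^*)$. The first case thus follows from part 1 of Theorem 7.

In the second case, choose $\kappa\in(1,(1+\sigma)/2)$ with $n/\kappa^2<n^*$ for large $n$, so that $\Psi(n/\kappa^2,1)\ge1$. Choose $\delta>0$ with $\sigma':=2\kappa-1+\delta<\sigma$. In (12), the nodes with $x_w>2\kappa+\delta$ contribute at most $K^{1-(1+\delta/\kappa)^2}=o(1)$ to $\Psi(n/\kappa^2,1)$. All other nodes satisfy $x_w/\kappa-1\ge x_w-\sigma'$. Hence $\Psi(n,\sigma')\ge1-o(1)$. By part 3 of Theorem 7, $S_n(\tau^*)<\lambda_n$ with probability tending to one. ∎

### Proof of Proposition 11

We first show that $\mathbb P(\tau_n^\circ\preceq\tau^*)\to1$; compare Theorem 2.14 of Garivier and Leonardi (2011). Fix $d<t\le n$ and $j\le d$, and condition on $X_1^{t-1}$. If $u=X_{t-j}^{t-1}$ is sufficient, the symbols that follow its occurrences from time $t$ on are i.i.d. with law $p_u$. By the method of types, the empirical law $f_N$ of the first $N$ of them satisfies
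$$\mathbb P\big(ND(f_N\|p_u)>z\mid X_1^{t-1}\big)\le(N+1)^me^{-z}.$$
Take $z=(m+4)\log n$ and sum over the at most $n^3$ triples $(t,j,N)$. Every observed string has a first counted occurrence. So, with probability tending to one, $N_n(u)D(\hat p_u\|p_u)\le z$ for all sufficient $u$. By (5), $g_n(v)\le mz$ for all sufficient $v$, which means that $\tau_n^\circ\preceq\tau^*$.

Lemma 12 remains valid for the trees above $\tau_n^\circ$, since they are closed under $\vee$ and $\wedge$. The restriction leaves $U_n(\tau^*)$ unchanged and can only increase $S_n(\tau^*)$. If $\liminf n/n^*>1$, the proof of Theorem 8 therefore applies.

Under the other hypothesis, (13) shows that on $\Omega_n$ we have $g_n(w)/\log n\to\infty$ uniformly over the nodes with $i_w=1$. Every element of $I^*$ is a suffix of such a node, so $\mathbb P(\tau_n^\circ=\tau^*)\to1$. Part 1 of Theorem 7 shows that the criterion stops at this tree. ∎

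## Appendix B: A least favourable family

We prove Theorem 10. Bounding the risk through a product prior is the usual device in variable selection; see Butucea et al. (2018).

*The processes.* Let $h=\lfloor\gamma\log_mn\rfloor$ and $M=m^h$. Fix two symbols $a_1\ne a_2$. Put $\psi(a_1)=1$, $\psi(a_2)=-1$ and $\psi=0$ elsewhere. For $0\le\rho<1$ define
$$q_b^\rho(a)=\frac{1+\rho\psi(a)\psi(b)}m,\qquad f(\rho)=\frac1m\sum_bD(q_b^\rho\|q^0),$$
where $q^0$ is the uniform law. Then $f(\rho)\sim2\rho^2/m^2$ as $\rho\to0$. For large $n$ define $\rho_1<\rho_2$ by
$$nf(\rho_1)/M=x^2\log M,\qquad nf(\rho_2)/M=(\log M)^2.$$
Both are $O(n^{-(1-\gamma)/2}\log n)$.

Let $V$ be the set of strings of length $h$ whose oldest symbol is not $a_1$, so that $|V|\ge M/2$. Given $\theta\in\{0,1\}^V$, put $\rho(w)=\theta_w\rho_1$ for $w\in V$, and $\rho(w)=\rho_2$ for the other $w\in A^h$. Let $\mathbb P_\theta$ be the stationary chain of order $h+1$ with
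$$p_{bw}=q_b^{\rho(w)},\qquad b\in A,\ w\in A^h.$$
Its transitions are positive and $\sum_bp_{bw}(a)=1$. It is therefore ergodic, and its blocks of length $h+1$ are uniformly distributed.

A string $w\in A^h$ is sufficient exactly when $\rho(w)=0$. Every shorter string is a suffix of a string in $A^h\setminus V$, and hence belongs to $I^*$. Thus $\tau^*$ determines $\theta$, and $M\le K\le mM$.

*Regularity.* Conditions (R1), (R2) and (R4) are immediate. From any past, each word formed by the next $h+2$ symbols has probability between $(1-\rho_2)^{h+2}m^{-h-2}$ and $(1+\rho_2)^{h+2}m^{-h-2}$. Since $h\rho_2\to0$, we have $T\le h+2$ for large $n$. By (2), condition (R3) holds uniformly in $\theta$.

*The critical sample size.* Let the $\theta_w$ be independent Bernoulli variables with parameter $\epsilon=M^{\beta-1}/2$. Call $\theta$ *typical* if its number of ones lies between $\epsilon|V|/2$ and $3\epsilon|V|/2$. The prior probability of this event tends to one. A typical $\theta$ has $K^{\beta+o(1)}$ ones and at least $|V|/4$ zeros.

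If $\theta_w=1$, then $i_w=1$ and $n\Delta_w=x^2\log M$. If $w\in A^h\setminus V$, then $i_w=1$ and $n\Delta_w=(\log M)^2$. If $\ell(v)<h$, then $p_v=q^0$, $i_v\le2m^{h-\ell(v)}$ and $n\Delta_v\ge m^{h-\ell(v)-1}(\log M)^2$. For typical $\theta$ and fixed $\kappa>0$, it follows that $n\Delta\sim x^2\Lambda$ and
$$\Psi(\kappa^2n,1)=K^{\beta-(\kappa x-1)_+^2+o(1)}+o(1).$$
Hence $n^*/n\to(1+\sqrt\beta)^2/x^2$.

*The Bayes rule fails.* In the rest of the proof, take the counts with $d=h+1$. Inequalities (2) and (10) and Lemma 16 hold for these counts and the tree $\tau=A^{h+1}$, with $\Omega_n$ restricted to $u\in\tau$. Indeed, their proofs use only $\ell(\tau)\le d=o(n)$.

The law of $X_1^{h+1}$ does not depend on $\theta$. The likelihood is therefore proportional to $\exp(\sum_{w\in V}\theta_wZ_w)$, where
$$Z_w=\sum_bN_n(bw)\big\{D(\hat p_{bw}\|q^0)-D(\hat p_{bw}\|q_b^{\rho_1})\big\}.$$
The posterior is a product measure. So the probability of recovering $\theta$, averaged over the prior, is maximized by declaring $\theta_w=1$ exactly when $Z_w>\log((1-\epsilon)/\epsilon)$. This threshold is at most $(1-\beta)\Lambda+\log2$.

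Since $(x-1)^2<\beta$, we can fix $\sigma\in(0,1)$ with $\sigma^2-(x-\sigma)^2>1-\beta$. Consider any sequence of typical $\theta$. For each $w\in V$ with $\theta_w=0$, let $W=\{bw:b\in A\}$ and $r_{bw}=q_b^{\sigma\rho_1/x}$. By (7),
$$D_W(r\|q^0)\sim\sigma^2\Lambda,\qquad D_W(r\|q^{\rho_1})\sim(x-\sigma)^2\Lambda.$$
There are at least $M/8$ such sets, and $p=q^0$ on each of them. By Lemma 16, with probability tending to one, $H_W(\hat p,r)^2=o(\Lambda)$ for one of these sets. On $\Omega_n$, inequality (8) then gives
$$Z_w\ge\{\sigma^2-(x-\sigma)^2-o(1)\}\Lambda>\log\frac{1-\epsilon}\epsilon$$
for the corresponding $w$, although $\theta_w=0$.

The sequence of typical values was arbitrary, so the success probability of the Bayes rule tends to zero uniformly over typical $\theta$. Its average success probability therefore tends to zero, and so does that of $\tilde\tau_n$. For each $n$, choose a typical $\theta$ minimizing $\mathbb P_\theta(\tilde\tau_n=\tau^*)$. This is the required sequence. ∎
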